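# Jamming a Portfolio Underwriting AMM, and the Price of Order-Free Tail Liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portfolio underwriting AMM of Li, Chaliasos and Xu backs rare-event claims on $n$ markets with one reserve $K$. It accepts a trade whenever the CVaRs of the resulting payout at two levels $\sigma_1<\sigma_2$ differ by at most $K$. Its capacity on i.i.d. markets is $\Omega(\sqrt n)K$, but sales are irreversible, and we ask how much capacity survives the first trades. Possibly none does. At the default levels and event probability $0.02$, one bundle on twelve independent markets, costing about $1.36K$, makes the AMM refuse every later trade, however many more independent markets are listed. We derive this from a Littlewood–Offord inequality for the CVaR gap. If $\sigma_2<1/2$ and the markets are independent with probabilities in a fixed closed subinterval of $(0,\sigma_2)$, every long enough listing admits such a jam with notional $O(K)$. In the same setting, with divisible single-market orders and large $n$, we find what a better rule can guarantee. A rule can serve a fraction $2\alpha/\sqrt{\ln n}$ of the hindsight optimum on every flow, and a fraction $\gamma$ under saturating demand, if $\alpha^2+\gamma^2<1$. No randomized, history-dependent rule can if $\alpha^2+\gamma^2>1$. The rule we construct keeps the original prices and protections, and its total volume does not depend on how orders are sequenced or split.

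## 1 Introduction

Li, Chaliasos and Xu [1] propose puAMM, a market maker that sells claims on many rare events against a shared reserve. Premiums cover the conditional value-at-risk (CVaR) of the payout at level $\sigma_2$. The reserve covers the *tail gap*, the amount by which the CVaR at a stricter level $\sigma_1$ exceeds those premiums. Their acceptance rule is maximal: it admits every book whose tail gap fits within the reserve.

The capacity in [1] is a ceiling on accepted notional, and a suitable sequence of trades approaches it. A deployed AMM cannot choose that sequence, and it never buys claims back. Still, early trades seem unlikely to do lasting harm, because further sales can shrink the tail gap. At $p=0.02$ and $(\sigma_1,\sigma_2)=(0.01,0.10)$, one claim has tail gap $0.80$, while one claim on each of two independent markets has tail gap $0.64$. A trader who exhausts the reserve on one market therefore does not close the venue.

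We ask whether a small book can always be diversified in this way. If it cannot, which acceptance rule should an operator use when the order flow is unknown?

**Contributions.** *A bounded book can close the AMM.* Two inequalities on four tail probabilities guarantee that equal positions on a set of independent markets admit no further risky sale (Theorem 1). Apart from ties, they are also necessary for this to hold whatever else is listed. Call a listing *regular* if its markets are independent with probabilities in a fixed closed subinterval of $(0,\sigma_2)$, where $\sigma_2<1/2$. Every long regular listing contains a jamming set of bounded size (Theorem 2). Exchanging two blocks of orders can then move the served volume from nearly full capacity to $O(K)$, the order of full collateral (Corollary 2).

*The frontier of acceptance rules.* For regular listings and divisible single-market orders, the maximal rule has competitive ratio $\Theta(\sqrt n)$, and the best possible ratio is $(\frac12+o(1))\sqrt{\ln n}$. We determine the whole asymptotic trade-off between this ratio and the capacity retained under saturating demand (Theorem 3). Explicit concentration limits attain the trade-off and make total volume independent of arrival order.

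## 2 Background and Related Work

*Underwriting and transaction order.* The order-independence result of [1] concerns the capacity ceiling, and our results are consistent with it. That paper also reports paths on which coarse orders are refused early, and it leaves strategic timing to future work. Those refusals leave open whether smaller orders, bundles or new listings could continue the path. A jam excludes all three. Work on transaction ordering in other AMMs [2] studies profit extracted through prices, whereas here ordering determines how much can be traded.

*Dispersion and anticoncentration.* Differences of tail averages are studied as variability measures in [3]. Adding independent noise to a variable with a log-concave density spreads its quantiles apart [4], which implies the Gaussian step in our Lemma 2. The two-market example shows that this fails for sums of claims. We treat such sums through random chains in the Boolean cube, an idea that descends from Erdős's solution of the Littlewood–Offord problem [5]. For unequal probabilities the chain comes from Efron's monotonicity theorem [6], as in [7,8]. Littlewood–Offord inequalities bound the probability of an interval. Ours identifies an exact minimizer of a difference of CVaRs.

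*Online allocation.* Holding capacity back for later demand, and proving lower bounds with nested inputs, are standard in online booking [9] and equitable allocation [10]. General frameworks for online packing with convex costs or norms [11,12] rely on convexity and monotonicity, and the tail gap need have neither property. We use Edmonds's theory of polymatroids [13], whose connection with ellipsoids and square roots of additive functions appears in [14]. The vector $(\sqrt k-\sqrt{k-1})_{k\le n}$, of length about $\frac12\sqrt{\ln n}$, is the classical example separating $\ell_2$ from weak $\ell_2$. We show that this constant governs the nonconvex CVaR constraint as well.

## 3 Model and Design Problem

### 3.1 Markets, Gates, and Order Flows

Market $i\in[n]$ has outcome $X_i\in\{0,1\}$ with mean $p_i$. A *book* $q\in\mathbb R^n_{\ge0}$ pays $q\cdot X$. Write $q(A)=\sum_{i\in A}q_i$, and let $q_A$ be $q$ with the coordinates outside $A$ set to zero. The *notional* of $q$ is $q([n])$.

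Fix $0<\sigma_1<\sigma_2<1/2$. Recall from [15] that
$$\operatorname{CVaR}_\sigma(Y)=\min_t\{t+\mathbb E(Y-t)_+/\sigma\},$$
and that $\operatorname{VaR}_\sigma(Y)=\min\{t:\mathbb P[Y>t]\le\sigma\}$ attains the minimum. Put
$$F(Y)=\operatorname{CVaR}_{\sigma_1}(Y)-\operatorname{CVaR}_{\sigma_2}(Y),\qquad f(q)=F(q\cdot X),\qquad \mathcal Q(K)=\{q\ge0:f(q)\le K\}.$$
The mechanism of [1] charges the cumulative premium $C^*(q)=\operatorname{CVaR}_{\sigma_2}(q\cdot X)$. It accepts a single-market trade or a bundle exactly when the new book lies in $\mathcal Q(K)$. Its capacity $U^*K$ is the supremum of the notional over $\mathcal Q(K)$.

The functional $F$ is positively homogeneous and is unchanged by adding constants. It integrates the quantile function against a weight bounded by $1/\sigma_1$, so
$$|F(Y)-F(Y')|\le \mathbb E|Y-Y'|/\sigma_1.\tag{1}$$

*Assumption 1 (Regular listing).* The outcomes are independent and $p_i\in[p_-,p_+]$, for fixed $0<p_-\le p_+<\sigma_2$. This is assumed everywhere except in Lemma 1, Theorem 1 and Corollary 1. Constants depend only on $\sigma_1,\sigma_2,p_-,p_+$ unless stated otherwise.

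*Assumption 2 (Divisible orders).* A *flow* $\omega$ is a finite sequence of single-market orders $(i,\delta)$, fixed in advance and presented to the empty book. Orders may be filled in part, as in [1, §6.1].

The *demand* $d$ of a flow is its vector of total order sizes, and
$$\operatorname{OPT}(\omega)=\max\{q([n]):q\in\mathcal Q(K),\ q\le d\}.$$
A flow is *saturating* if $d\ge q$ for all $q\in\mathcal Q(K)$, in which case $\operatorname{OPT}=U^*K$.

An *online rule* irrevocably fills part of each order as it arrives and keeps the book in $\mathcal Q(K)$. It may use the listing, the history and random bits. Every such rule can charge $C^*$ and retain both protections of [1]. Its *volume* $V(\omega)$ is its final notional, and its *competitive ratio* is $\sup_\omega\operatorname{OPT}(\omega)/\mathbb E V(\omega)$.

A *gate* is a closed set $G$ with $0\in G\subseteq\mathcal Q(K)$. It fills the largest part of each order that leaves the book in $G$. The *maximal gate* $G=\mathcal Q(K)$ is puAMM. A gate is *order-free* if its volume depends only on the demand.

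> **Problem 1 (Design problem).** Find a gate that is order-free, has a small competitive ratio, and retains most of $U^*K$ on saturating flows.

### 3.2 Baseline: The Shape of the Acceptance Set

Our main tool bounds the tail gap from below by one expectation. For $b\ge0$ and an integrable $Y$, let
$$\psi_b(x)=b+\frac{x_+}{\sigma_1}-\frac{(x+b)_+}{\sigma_2},\qquad H(t)=\mathbb E\,\psi_b(Y-t).$$
The function $\psi_b$ is nonincreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.

**Lemma 1 (Stretching).** *Let $g:\mathbb R\to\mathbb R$ be a random, uniformly bounded, continuous, nondecreasing function, independent of $Y$. Put $L=Y+g(Y)$ and $t=\operatorname{VaR}_{\sigma_1}(L)$, and let $\xi$ solve $\xi+g(\xi)=t$. Then*
$$F(L)\ \ge\ \mathbb E\,\psi_b(L-t)\ \ge\ \mathbb E\,\psi_b(Y-\xi)\ =\ \mathbb E\,H(\xi).\tag{2}$$

*Proof.* Evaluate the formula for $\operatorname{CVaR}_{\sigma_1}(L)$ at its minimizer $t$, and the formula for $\operatorname{CVaR}_{\sigma_2}(L)$ at $t-b$. This gives the first inequality. The two terms of $L-t=(Y-\xi)+(g(Y)-g(\xi))$ never have opposite signs, so the second inequality holds pointwise. Finally, $\xi$ is independent of $Y$. ∎

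Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define $z_j$ by $\bar\Phi(z_j)=\sigma_j$, and put $h_j=\varphi(z_j)/\sigma_j$. A standard normal variable has tail gap $c=h_1-h_2>0$. Put
$$w_i=\frac1{p_i(1-p_i)},\qquad W=w([n]),\qquad s(q)^2=\sum_i\frac{q_i^2}{w_i},\qquad \|u\|_w^2=\sum_iw_iu_i^2.$$
Thus $s(q)$ is the standard deviation of the payout, and $W=\Theta(n)$. By homogeneity, we take $K=c$ in the next lemma and in proofs that use it.

**Lemma 2 (Acceptance geometry).** *There is a constant $B$ with the following properties.*

*(a) For every book $q$ and every $A\subseteq[n]$,*
$$c\,s(q_A)-\|q_A\|_\infty/\sigma_1\ \le\ f(q)\ \le\ c\,s(q)+\|q\|_\infty/\sigma_1.$$

*(b) Every $q\in\mathcal Q(c)$ has $\|q\|_\infty\le B$ and $s(q)\le B$.*

*(c) For $q\in\mathcal Q(c)$, $u\in\mathbb R^n_{\ge0}$ and $\varepsilon>0$, we have $u\cdot q\le(1+B\varepsilon)\|u\|_w+B\|u\|_\infty/\varepsilon$.*

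*(d) Every nonempty $A$ supports a book $q^A$ with entries at most $B/\sqrt{|A|}$ and notional at least $\sqrt{w(A)}-B$, such that every book $q\le q^A$ lies in $\mathcal Q(c)$.*

The proof is in Appendix A.1. Parts (c) and (d) give $U^*=(1+o(1))\sqrt W/c$, against which we measure served volume.

## 4 Jamming the Maximal Gate

### 4.1 A Jamming Criterion

Call $q\in\mathcal Q(K)$ *jammed* if $q+\Delta\notin\mathcal Q(K)$ whenever $\Delta\ge0$ and $\Delta\cdot X$ is not almost surely constant. On a regular listing, this excludes every nonzero trade.

Call a nonempty set $M$ of markets *detached* if $0<p_i<\sigma_2$ for $i\in M$, and the outcomes in $M$ are mutually independent and jointly independent of the rest. The other markets may depend on one another arbitrarily. Put
$$S=\sum_{i\in M}X_i,\qquad T_k=\mathbb P[S\ge k],\qquad k_j=\operatorname{VaR}_{\sigma_j}(S).$$
The *margin* of $M$ is
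$$\mu(M)=\min\left\{\frac{T_{k_1}}{\sigma_1}-\frac{T_{k_2}}{\sigma_2},\ \ \frac{T_{k_2+1}}{\sigma_2}-\frac{T_{k_1+1}}{\sigma_1}\right\}.$$

**Theorem 1 (Jamming criterion).** *Let $M$ be detached.*

*(a) If $\mu(M)>0$, then $f(\mathbf 1_M+\Delta)\ge f(\mathbf 1_M)>0$ for every $\Delta\ge0$, with equality only if $\Delta\cdot X$ is almost surely constant. Hence $a\mathbf 1_M$ is jammed for $a=K/f(\mathbf 1_M)$.*

*(b) If $\mu(M)\le0$ and $T_{k_2+1}\ne\sigma_2$, then some further independent market, with probability $p_0\in(0,1)$, can be added to $\mathbf 1_M$ in a positive amount without raising the tail gap.*

*Proof of the inequality in (a).* A positive margin forces $b=k_1-k_2\ge1$. The upper $\sigma_2$-tail of $S$ is then nonconstant, so $F(S)>0$. Take $Y=S$ in the definition of $H$. Then $H(k_1)=F(S)$, and on $(k-1,k)$,
$$H'=T_{k-b}/\sigma_2-T_k/\sigma_1.$$
A sum of independent Bernoulli variables has a log-concave tail sequence, so $T_k/T_{k-b}$ is nonincreasing while its denominator is positive. The slope is at most $-\mu(M)$ for $k=k_1$ and at least $\mu(M)$ for $k=k_1+1$. It is therefore negative for all smaller $k$ and nonnegative for all larger $k$. Thus
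$$H(x)\ge F(S)+\mu(M)\min\{|x-k_1|,1\}.$$

Let $m=|M|$. By Efron's theorem, the law of $X_M$ given $S=k$ increases stochastically in $k$. Hence there is a random chain $\chi^0\le\dots\le\chi^m$ in $\{0,1\}^M$ in which $\chi^k$ has that conditional law [6–8]. Take the chain, $S$ and $Z=\Delta_{M^c}\cdot X$ independent. Define
$$g(k)=\Delta_M\cdot\chi^k+Z\qquad(0\le k\le m),$$
interpolate linearly, and extend $g$ by constants outside $[0,m]$. Then $g$ is nondecreasing, and $S+g(S)$ has the law of $(\mathbf 1_M+\Delta)\cdot X$. Lemma 1 gives
$$f(\mathbf 1_M+\Delta)\ \ge\ f(\mathbf 1_M)+\mu(M)\,\mathbb E\min\{|\xi-k_1|,1\}.\tag{3}$$
The equality case and part (b) are proved in Appendix A.2. ∎

*Twelve markets.* Take $(\sigma_1,\sigma_2)=(0.01,0.10)$ and twelve independent markets with $p=0.02$. Then
$$T_1\approx0.215283,\qquad T_2\approx0.023108,\qquad T_3\approx0.001537.$$
So $(k_1,k_2)=(2,1)$, and the two terms of the margin are about $0.158$ and $0.077$. The CVaRs are about $2.1609$ and $1.2472$. The jam thus has notional $13.13K$ and premium $1.36K$, and the empty AMM accepts it as one bundle. With $400$ such markets listed, [1] certifies a capacity of $129.61K$. After this bundle, none of the remainder can be sold.

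### 4.2 Every Long Regular Listing Can Be Jammed

At the default levels, an attacker can find a jam by adding up odds.

**Corollary 1 (Default levels).** *Let $(\sigma_1,\sigma_2)=(0.01,0.10)$. Let $M$ be detached, with $p_i\le0.07$ on $M$, and inclusion-minimal subject to $\sum_{i\in M}p_i/(1-p_i)\ge0.3$. Then $\mu(M)>0$, and the jam on $M$ has premium less than $4K$.*

The proof is in Appendix A.3. Consider a listing with the reported statistics of the Polymarket book in [1]: $311$ markets modeled as independent, with $p_i\le0.05$ and $\sum_ip_i\ge7.9$. Its twelve largest probabilities sum to more than $0.3$, so at most twelve of its markets suffice for a jam.

Jams are not special to the default levels.

**Theorem 2 (Bounded jams).** *There are constants $n_0$ and $\mu_0>0$ such that any $n_0$ markets of a regular listing contain a set $M$ with $\mu(M)\ge\mu_0$. Consequently, for every $n\ge n_0$, one accepted bundle of notional $O(K)$ jams the empty AMM.*

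*Proof (sketch).* For a large binomial count, the margin is positive when the two tail levels cut their atoms at about the same relative position. This happens for infinitely many book sizes. Compactness then handles unequal probabilities. Appendix A.4 gives the full proof.

### 4.3 Robustness and Served Volume

The attacker need not reach the jam exactly.

**Proposition 1 (Approximate jams).** *Let $\mu(M)>0$, $a=K/f(\mathbf 1_M)$ and $\varepsilon\in[0,1]$. Every $q\in\mathcal Q(K)$ with $q\ge(1-\varepsilon)a\mathbf 1_M$ has notional $O(1+\varepsilon\sqrt n)K$. The constant also depends on an upper bound for $|M|$ and a lower bound for $\mu(M)$.*

The proof is in Appendix A.5. The proposition covers the symmetric seed proposed in [1, Appendix D]. Let the seed $q^0$ have notional $\nu$, so that $s(q^0)\le\nu/\sqrt n$, and suppose $\varepsilon=s(q^0)/(\sigma_1K)<1$. By (1), the bundle $(1-\varepsilon)a\mathbf 1_M$ is accepted on top of the seed. Total notional is then confined to $O(K+\nu)$, so a small seed gives little protection.

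**Corollary 2 (Volume of the maximal gate).**

*(a) For large $n$, there are flows $\omega,\omega'$ such that the maximal gate serves $O(K)$ when $\omega$ precedes $\omega'$, and $(1-o(1))U^*K$ when $\omega'$ precedes $\omega$. Its competitive ratio is $\Theta(\sqrt n)$.*

*(b) Fix an infinite regular listing and sizes $\delta_k$ with $\inf_k\delta_k>0$. On the first $n$ markets and the flow $(1,\delta_1),\dots,(n,\delta_n)$, the maximal gate serves $o(\sqrt n)K$, although $\operatorname{OPT}=(1-o(1))U^*K$.*

*Proof.* (a) Take $M$ from Theorem 2 and $\varepsilon=n^{-1/2}$. Following the round-robin construction of [1], let $\omega$ buy $(1-\varepsilon)a\mathbf 1_M$ in equal rounds, each of notional at most $\varepsilon K$. Homogeneity and the bound $f(q+\delta e_i)\le f(q)+\delta$ show that every order is filled. Proposition 1 then caps the total volume at $O(K)$. Let $\omega'$ request the book $q^{[n]}$ of Lemma 2(d), which is filled completely if it comes first.

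For the upper bound on the ratio, note that $f(q)\le q([n])$. So the gate either fills all demand or serves at least $K$, while $\operatorname{OPT}=O(\sqrt n)K$.

(b) The fill $x_k$ of order $k$ does not depend on $n$, and $\sum_kx_k^2<\infty$ by Lemma 2(b). For fixed $j$,
$$\sum_{k\le n}x_k\le jB+\sqrt n\Big(\sum_{k>j}x_k^2\Big)^{1/2}.$$
Divide by $\sqrt n$, and let $n\to\infty$ and then $j\to\infty$. The claim about $\operatorname{OPT}$ follows from Lemma 2(d). ∎

Part (b) needs no attacker. One order of a fixed size on each market already leaves asymptotically all capacity unused.

## 5 Order-Free Gates

### 5.1 Deriving the Gate

A *polymatroid* is a set $P(r)=\{q\ge0:q(A)\le r(A)\text{ for all }A\}$, where $r$ is nondecreasing and submodular with $r(\emptyset)=0$. We use three facts due to Edmonds [13].

First, a nonempty, compact, down-closed set $P\subseteq\mathbb R^n_{\ge0}$ is a polymatroid exactly when, for each $d\ge0$, all maximal points of $\{q\in P:q\le d\}$ have the same sum. Second, for $P=P(r)$ that sum is
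$$\min_{A\subseteq[n]}\{r(A)+d(A^c)\}.\tag{4}$$
Third, every point of $P(r)$ lies below a convex combination of *greedy vertices*. These are the vectors $q_k=r([k])-r([k-1])$, one for each ordering of the markets.

**Proposition 2 (Order-free gates).** *A gate is order-free if and only if its reachable books form a polymatroid $P(r)$. Its volume is then given by (4).*

This is close to a restatement of the first fact, and Appendix A.6 supplies the details. The design problem is thus to inscribe a good polymatroid in $\mathcal Q(K)$.

> **Definition 1 (Square-root limits).** For $\alpha,\gamma\ge0$, let $G_{\alpha,\gamma}=P(r)$, where $r(\emptyset)=0$ and, for nonempty $A$,
> $$r(A)=\frac Kc\left(\frac1{(\ln n)^{1/4}}+\frac{2\alpha}{\sqrt{\ln n}}\sqrt{w(A)}+\gamma\,\frac{w(A)}{\sqrt W}\right).$$

The function $r$ is a nondecreasing concave function of $w(A)$, so it is submodular. Its last term gives each market a private allowance. The middle term is a shared allowance that grows with the breadth of the book. The first term serves flows confined to a few markets.

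The limits can be checked with one sort. The available fill on market $i$ is $\min_{A\ni i}\{r(A)-q(A)\}$. Writing the concave function as a minimum of affine functions shows that some minimizer has the form $\{i\}\cup\{j:q_j/w_j>\lambda\}$.

### 5.2 The Service–Capacity Frontier

Say that a rule *attains* $(\alpha,\gamma)$ if
$$\mathbb EV(\omega)\ge\frac{2\alpha}{\sqrt{\ln n}}\operatorname{OPT}(\omega)\ \text{ on every flow},\qquad \mathbb EV(\omega)\ge\gamma\,U^*K\ \text{ on every saturating flow}.$$

**Theorem 3 (Service–capacity frontier).** *Fix $\alpha,\gamma\ge0$. The following statements hold on every regular listing once $n$ is large enough in terms of the fixed parameters.*

*(a) Suppose $\alpha^2+\gamma^2<1$, and fix $\alpha'>\alpha$ and $\gamma'>\gamma$ with $\alpha'^2+\gamma'^2<1$. Then $G_{\alpha',\gamma'}\subseteq\mathcal Q(K)$, and this order-free gate attains $(\alpha,\gamma)$.*

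*(b) If $\alpha^2+\gamma^2>1$, no online rule attains $(\alpha,\gamma)$.*

*Proof (sketch).* Take $K=c$. At a greedy vertex of $G_{\alpha,\gamma}$, the shared and private allowances are almost orthogonal, so the payout variance is at most $\alpha^2+\gamma^2+o(1)$. Conversely, let large orders arrive on one market after another. A competitive rule must keep pace on every prefix, and Lemma 2(c) shows that doing so uses the same amount of reserve. The full proof is in Appendix A.7.

Taking $\gamma=0$ shows that the optimal competitive ratio is
$$\left(\tfrac12+o(1)\right)\sqrt{\ln n},$$
both among order-free gates and among all online rules. To first order, order-freeness therefore costs nothing beyond the cost of not knowing future demand. Retaining a fixed fraction $\gamma<1$ of the capacity multiplies the optimal ratio by $(1-\gamma^2)^{-1/2}$, which is $5/3$ for $\gamma=0.8$.

## 6 Discussion

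*Cost of an attack.* Under a polymatroid gate, every saturating flow receives the same volume. An attacker who first buys $x$ units therefore takes exactly $x$ units from later saturating demand. Premiums are at least expected payouts, so exhausting the gate of Theorem 3(a) requires an outlay of $\Omega(\sqrt n)K$, against $O(K)$ for a jam. The deterrent is the capital required: in both cases the premium exceeds the expected gross payout by at most $s(q)/\sigma_2=O(K)$. A jam violates neither protection of [1], and its cost falls on the traders who are turned away.

*Finite listings.* Theorem 1 and Corollary 1 are exact at every size. The errors in Theorem 3 decay only as powers of $\ln n$, so it does not calibrate a gate for a few hundred markets. At such sizes, $r$ must be rescaled until containment in $\mathcal Q(K)$ is verified. Rescaling preserves order-freeness.

*Scope.* Order-freeness concerns total volume. Individual fills and prices still depend on arrival order. We do not determine the frontier for dependent markets, all-or-nothing bundles, or demand that responds to prices.

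## 7 Conclusion

On regular listings, accepting every solvent trade lets a bounded book close the underwriting AMM, however many markets are listed. Square-root concentration limits remove the dependence of volume on arrival order without changing the premium or the protections. As the listing grows, no online rule improves on their trade-off between worst-case service and capacity.

## References

1. W. Li, S. Chaliasos, J. Xu. A portfolio underwriting AMM for tail liquidity in rare-event prediction markets. arXiv:2611.41626 (2026).
2. P. Daian et al. Flash Boys 2.0. IEEE Symposium on Security and Privacy (2020).
3. F. Bellini, T. Fadina, R. Wang, Y. Wei. Parametric measures of variability induced by risk measures. arXiv:2012.05219.
4. T. Lewis, J. W. Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. J. Appl. Probab. 18 (1981).
5. P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51 (1945).
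6. B. Efron. Increasing properties of Pólya frequency functions. Ann. Math. Statist. 36 (1965).
7. E. Broman, T. van de Brug, W. Kager, R. Meester. Stochastic domination and weak convergence of conditioned Bernoulli random vectors. arXiv:1109.5845.
8. J. Bartroff, L. Goldstein, Ü. Işlak. Bounded size biased couplings, log concave distributions and concentration of measure for occupancy models. arXiv:1402.6769.
9. M. Ball, M. Queyranne. Toward robust revenue management: competitive analysis of online booking. Oper. Res. 57 (2009).
10. S. Banerjee, R. N. Deo-Campo Vuong, R. Kleinberg. Majorization minimax optimality: a new analysis paradigm for online resource allocation. arXiv:2612.04735 (2026).
11. Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. FOCS (2016).
12. T. Kesselheim, M. Molinaro, S. Singla. Supermodular approximation of norms and applications. STOC (2024).
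13. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications (1970).
14. M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA (2009).
15. R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. J. Banking & Finance 26 (2002).
16. L. Goldstein. Bounds on the constant in the mean central limit theorem. Ann. Probab. 38 (2010).
17. W. Feller. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley (1971).

## A Omitted Proofs

### A.1 Proof of Lemma 2

(a) We use the mean central limit theorem [16, Theorem 1.1]. If the $Y_i$ are independent and centered, with total variance $s^2>0$, there is a coupling with a standard normal $N$ such that
$$\mathbb E\Big|\sum_iY_i-sN\Big|\le s^{-2}\sum_i\mathbb E|Y_i|^3.$$
For $Y_i=q_i(X_i-p_i)$ with $i\in A$, the right side is at most $\|q_A\|_\infty$. Taking $A=[n]$ and using (1) proves the upper bound.

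For the lower bound, we may assume $s=s(q_A)>0$. Take the coupling independent of $Z=q_{A^c}\cdot X$. By (1), it suffices to prove $F(sN+Z)\ge cs$. Apply Lemma 1 with $Y=sN$, $g\equiv Z$ and $b=s(z_1-z_2)$. Here
$$H'(t)=\bar\Phi(t/s-z_1+z_2)/\sigma_2-\bar\Phi(t/s)/\sigma_1.$$
By log-concavity of $\bar\Phi$, this changes sign from negative to positive at $t=sz_1$. Hence $\inf H=H(sz_1)=cs$.

(b) For $q_i>0$, apply Lemma 1 with $Y=X_i$, $g\equiv\sum_{j\ne i}q_jX_j/q_i$ and $b=p_-(\sigma_2-\sigma_1)<1$. The function $H$ decreases on $(-\infty,0]$, is concave on $[0,1]$, and is nondecreasing on $[1,\infty)$. Moreover,
$$H(0)=b+p_i\Big(\frac1{\sigma_1}-\frac1{\sigma_2}\Big)-\frac b{\sigma_2}\ge b,\qquad H(1)=b\Big(1-\frac{p_i}{\sigma_2}\Big).$$
Thus $f(q)\ge b(1-p_+/\sigma_2)q_i$, which bounds $\|q\|_\infty$. Part (a) with $A=[n]$ then bounds $s(q)$.

(c) Let $A=\{i:q_i\le\varepsilon\}$. By Cauchy–Schwarz and (a),
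$$u\cdot q_A\le\|u\|_w\,s(q_A)\le\|u\|_w\big(1+\varepsilon/(c\sigma_1)\big).$$
By (b), $q(A^c)\le\sum_iq_i^2/\varepsilon=O(1/\varepsilon)$.

(d) Let $B_0=\max_iw_i/(c\sigma_1)$, and put $q_i^A=w_i/(\sqrt{w(A)}+B_0)$ for $i\in A$. The upper bound in (a) is at most $c$ at $q^A$ and is monotone in the book. The entries are $O(|A|^{-1/2})$, and the notional is at least $\sqrt{w(A)}-B_0$. ∎

### A.2 Completion of the Proof of Theorem 1

*Equality in (a).* Suppose $f(\mathbf 1_M+\Delta)=f(\mathbf 1_M)$. By (3), $\xi=k_1$ almost surely, so $g(k_1)=t-k_1$ is deterministic. Its summands $\Delta_M\cdot\chi^{k_1}$ and $Z$ are independent, so $Z$ is constant. It remains to show that $\Delta_M=0$.

Suppose $k_1<m$. The second inequality in (2) is an equality, and the event $S=m$ has positive probability and is independent of $g$. Since $\psi_b$ is strictly increasing on $[0,\infty)$, we get $g(m)=g(k_1)$ almost surely. Each $i\in M$ is absent from $\chi^{k_1}$ with positive probability, so $\Delta_i=0$.

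Suppose $k_1=m$. Then $\mathbb P[S=m]>\sigma_1$, so adding $\Delta_M$ raises $\operatorname{CVaR}_{\sigma_1}$ by exactly $\Delta(M)$. By subadditivity, it raises $\operatorname{CVaR}_{\sigma_2}$ by at most $\sum_{i\in M}\Delta_ip_i/\sigma_2$. Since $p_i<\sigma_2$, equality again forces $\Delta_M=0$.

*Part (b).* Let $X_0$ be independent with mean $p_0$, and let $0<\delta<1$. The upper $\sigma_j$-tail of $S+\delta X_0$ consists of $\{S>k_j\}$ and part of $\{S=k_j\}$, with the outcomes where $X_0=1$ taken first. So $\operatorname{CVaR}_{\sigma_j}$ rises by
$$\delta\min\big\{p_0T_{k_j}/\sigma_j,\ \ 1-(1-p_0)T_{k_j+1}/\sigma_j\big\}.$$
We have $T_{k_2+1}<\sigma_2<T_{k_2}$. For $j=2$, the minimum is therefore its first entry when $p_0$ is near $0$, and its second entry when $p_0$ is near $1$. Choose $p_0$ near $0$ if the first term of the margin is nonpositive, and near $1$ otherwise. In either case the corresponding entry for $j=1$ is no larger, so the tail gap does not rise. ∎

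### A.3 Proof of Corollary 1

Put $o_i=p_i/(1-p_i)<0.076$, and let $\lambda_k$ be the $k$th elementary symmetric polynomial in $(o_i)_{i\in M}$. Then $\mathbb P[S=k]=\lambda_k/\prod_i(1+o_i)$, and minimality gives $0.3\le\lambda_1<0.376$. Also,
$$(k+1)\lambda_{k+1}=\sum_{A\subseteq M,\,|A|=k}o(M\setminus A)\prod_{i\in A}o_i.$$
For $k\ge1$, minimality gives $o(M\setminus A)<0.3$. Summing over $k\ge1$ and over $k\ge2$ yields
$$T_2\le0.15\,T_1,\qquad T_3<0.1\,T_2.$$
For $k=1$ we also have $o(M\setminus A)>0.224$. So $\lambda_2>\lambda_1/9$, and hence $T_2>0.1\,T_1$.

Since $1-1/1.3\le T_1\le\lambda_1$, it follows that $T_1>0.1>T_2>0.01>T_3$. Thus $(k_1,k_2)=(2,1)$, and both terms of the margin are positive.

Finally, $\mathbb E(S-1)_+\le\mathbb E\binom S2\le\lambda_2\le0.15\lambda_1<0.057$. Hence $C^*(\mathbf 1_M)<1.57$, while $\operatorname{CVaR}_{\sigma_1}(S)\ge2$. The premium of the jam is less than $1.57K/0.43<4K$. ∎

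### A.4 Proof of Theorem 2

Fix $p\in[p_-,p_+]$. Let $S$ be Binomial$(m,p)$ and put $\varsigma=\varsigma(m)=\sqrt{mp(1-p)}$. The lattice Edgeworth expansion [17, §XVI.4] states that, uniformly in integers $k$,
$$T_k=\bar\Phi(x)+\frac{(1-2p)(x^2-1)\varphi(x)}{6\varsigma}+o(1/\varsigma),\qquad x=\frac{k-\frac12-mp}{\varsigma}.$$
Put $\beta_j=\frac12+(1-2p)(z_j^2-1)/6$ and $y_j=mp+z_j\varsigma+\beta_j$. For $|k-y_j|\le1$, Taylor expansion gives
$$T_k/\sigma_j=1+h_j(y_j-k)/\varsigma+o(1/\varsigma).\tag{5}$$
Let $\theta_j$ be the fractional part of $y_j$, and define the open set
$$\Omega=\{\theta\in(0,1)^2:\ h_1\theta_1>h_2\theta_2,\ \ h_1(1-\theta_1)>h_2(1-\theta_2)\}.$$
Suppose $(\theta_1,\theta_2)$ tends to a point of $\Omega$ along some sequence $m\to\infty$. Then (5) shows that eventually $k_j=\lfloor y_j\rfloor$, that $T_{k_j}>\sigma_j>T_{k_j+1}$, and that the margin is positive.

To construct such a sequence, define $x_l$ by $(z_1-z_2)x_l+\beta_1-\beta_2=l$ for large integers $l$. The two numbers $z_jx_l+\beta_j$ agree modulo $1$. Along a subsequence they converge modulo $1$ to some $u\in[0,1)$. For small $\eta>0$, the point $(u+z_1\eta,u+z_2\eta)$ lies in $\Omega$. If $u>0$, this follows from $h_1>h_2$ and openness. If $u=0$, it follows from $h_1>h_2$ and $z_1>z_2>0$.

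For every $\delta>0$, the integers $m$ with $mp$ within $\delta$ of an integer have bounded gaps. Also, $\varsigma(m+1)-\varsigma(m)\to0$. Letting $\delta$ decrease slowly, we can choose $m_l$ such that $m_lp\to0$ modulo $1$ and $\varsigma(m_l)-x_l\to\eta$. This is the required sequence.

Fix a sufficiently large member $m(p)$ of the sequence. The strict inequalities obtained above are continuous in the market probabilities. So there is an open interval $I_p\ni p$ such that any $m(p)$ independent markets with probabilities in $I_p$ have margin at least some $\mu_p>0$.

Cover $[p_-,p_+]$ by finitely many of these intervals. Let $n_0$ be the sum of their sizes $m(p)$, and let $\mu_0$ be the least of their margins $\mu_p$. Among any $n_0$ markets, some $I_p$ in the cover contains at least $m(p)$ of the probabilities. Theorem 1 gives the jam, and Lemma 2(b) bounds its notional by $O(K)$. ∎

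### A.5 Proof of Proposition 1

For $\varepsilon>1/2$, the claim follows from Lemma 2(b) and Cauchy–Schwarz. Otherwise put $q'=q/((1-\varepsilon)a)=\mathbf 1_M+\Delta$. Since $f(\mathbf 1_M)\le|M|$, Lemma 2(b) gives $\|q'\|_\infty=O(1)$ and $s(q')=O(1)$. Moreover,
$$f(q')\le f(\mathbf 1_M)/(1-\varepsilon)=f(\mathbf 1_M)+O(\varepsilon).$$
By (3), $\mathbb E\min\{|\xi-k_1|,1\}=O(\varepsilon)$.

Each step of the chain adds one market, so $g$ is $O(1)$-Lipschitz. Since $t=\xi+g(\xi)$,
$$\big|Z-(t-k_1-\Delta_M\cdot\chi^{k_1})\big|=O(|\xi-k_1|).$$
The chain is independent of $Z$, so some real number $u$ satisfies $\mathbb E\min\{|Z-u|,1\}=O(\varepsilon)$. Let $Z'$ be an independent copy of $Z$ and put $D=Z-Z'$. The triangle inequality gives $\mathbb E\min\{|D|,1\}=O(\varepsilon)$.

Put $\bar s=s(q'_{M^c})$. Then $\mathbb ED^2=2\bar s^2$, and regularity gives $\mathbb ED^4=O(\bar s^4)$. By the Paley–Zygmund inequality, $\mathbb P[|D|\ge\bar s]$ is bounded below by a positive constant. Thus $\min\{\bar s,1\}=O(\varepsilon)$. Since $\bar s=O(1)$, we obtain $\bar s=O(\varepsilon)$.

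Finally, $q'(M^c)\le\bar s\sqrt W=O(\varepsilon\sqrt n)$ and $q'(M)=O(1)$, while $a=O(K)$ by Lemma 2(b). ∎

### A.6 Proof of Proposition 2

Let $R$ be the set of reachable books, which is bounded by Lemma 2(b). If $q\in R$, $x\ge0$ and $q+xe_i\in G$, then $q+xe_i\in R$. So the gate always takes the largest fill that leaves the book in $R$.

Suppose $R$ is a polymatroid, and let a flow with demand $d$ end at $q$. If $q_i<d_i$, some order on market $i$ was cut, leaving a book $q'\le q$. If $q+\delta e_i$ were in $R$ for some $\delta>0$, down-closure would have allowed a larger fill of that order. Hence $q$ is maximal in $R$ below $d$, and its notional is (4).

Conversely, suppose the volume is a function $V(d)$. Replacing orders by their fills shows that $V(q)=q([n])$ for every $q\in R$. So every flow with demand $q$ is filled completely. Sending $q'\le q$ first and $q-q'$ afterwards shows that $q'\in R$. Thus $R$ is down-closed.

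If $q\in R$ and $q\le d$, sending $q$ first gives $V(d)\ge q([n])$. Equality holds when $q$ is maximal in $R$ below $d$, since nothing more can be filled. All such maximal points therefore have the same sum.

Finally, suppose $q^k\in R$ and $q^k\to d$. The coordinatewise minima of $q^k$ and $d$ lie in $R$, so $V(d)=d([n])$ and $d\in R$. Hence $R$ is compact, and Edmonds's characterization applies. ∎

### A.7 Proof of Theorem 3

Take $K=c$. For a given ordering of the markets, put $W_k=w([k])$. Regularity gives $W_k=\Theta(k)$ and $\ln(W/W_1)=\ln n+O(1)$, uniformly over orderings.

*(a) Solvency.* Put $\rho=2\alpha'/\sqrt{\ln n}$ and $\eta=(\ln n)^{-1/4}$. A greedy vertex of $G_{\alpha',\gamma'}$ has the form $\eta e_1+\tilde q$, where
$$\tilde q_k=\rho y_k+\gamma'w_k/\sqrt W,\qquad y_k=\sqrt{W_k}-\sqrt{W_{k-1}}.$$
We have $\sum_ky_k=\sqrt W$ and $y_1^2=w_1$. For $k\ge2$, Cauchy–Schwarz gives
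$$y_k^2=\Big(\int_{W_{k-1}}^{W_k}\frac{dx}{2\sqrt x}\Big)^2\le\frac{w_k}4\ln\frac{W_k}{W_{k-1}}.$$
Therefore
$$s(\tilde q)^2\le\rho^2\Big(1+\frac14\ln\frac W{W_1}\Big)+2\rho\gamma'+\gamma'^2=\alpha'^2+\gamma'^2+o(1).$$
Since $s$ is a monotone norm, every $q\in G_{\alpha',\gamma'}$ satisfies $s(q)\le\sqrt{\alpha'^2+\gamma'^2}+o(1)$. Also, $q_i\le r(\{i\})=o(1)$. Lemma 2(a) gives $f(q)<c$ for large $n$. By down-closure every point of $G_{\alpha',\gamma'}$ is reachable, so Proposition 2 shows that the gate is order-free.

*Volume.* Fix a flow. Let $A$ attain the minimum in (4), and let $q^*$ attain $\operatorname{OPT}$. Apply Lemma 2(c) with $u=\mathbf 1_A$ and $\varepsilon=(\ln n)^{-1/8}$. Since $\rho/\varepsilon=o(\eta)$, for nonempty $A$ and large $n$ we get
$$\rho\,q^*(A)\le(1+B\varepsilon)\rho\sqrt{w(A)}+B\rho/\varepsilon\le(1+B\varepsilon)\,r(A).$$
The outer inequality also holds for $A=\emptyset$. As $\rho\le1$ for large $n$,
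$$\rho\operatorname{OPT}\le\rho\,q^*(A)+d(A^c)\le(1+B\varepsilon)V.$$
This gives the first guarantee, because $\alpha'>\alpha$. A saturating flow ends at a maximal point of the polymatroid, so $V=r([n])\ge\gamma'\sqrt W$. The second guarantee follows from $U^*K=(1+o(1))\sqrt W$ and $\gamma'>\gamma$.

*(b)* Suppose a rule attains $(\alpha,\gamma)$. Present the flow $(1,B),\dots,(n,B)$, which is saturating by Lemma 2(b). Let $\bar q$ be the expected final book, and put $\Lambda_k=\bar q([k])$. Since the rule is online, $\Lambda_k$ is also its expected volume on the flow that stops after $k$ orders. Lemma 2(d) therefore gives
$$\Lambda_k\ge\frac{2\alpha}{\sqrt{\ln n}}\big(\sqrt{W_k}-B\big),\qquad\Lambda_n\ge\gamma\big(\sqrt W-B\big).$$
We have $1-\sqrt{W_k/W_{k+1}}=\frac12\ln(W_{k+1}/W_k)+O(k^{-2})$. Summation by parts yields
$$\sum_k\frac{\bar q_k}{\sqrt{W_k}}\ \ge\ \sum_{k<n}\Lambda_k\Big(\frac1{\sqrt{W_k}}-\frac1{\sqrt{W_{k+1}}}\Big)\ \ge\ \frac{2\alpha}{\sqrt{\ln n}}\Big(\frac12\ln n-O(1)\Big).$$
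Define the test vector
$$u_k=\frac{\alpha}{\sqrt{W_k\ln n}}+\frac\gamma{\sqrt W}.$$
The preceding bounds give $u\cdot\bar q\ge\alpha^2+\gamma^2-o(1)$.

On the other hand, $\sum_kw_k/W_k\le1+\ln(W/W_1)$ and $\sum_kw_k/\sqrt{W_k}\le2\sqrt W$. Hence $\|u\|_w^2\le\alpha^2+\gamma^2+o(1)$, and $\|u\|_\infty=o(1)$. Apply Lemma 2(c) with $\varepsilon=\|u\|_\infty^{1/2}$ to each realization of the final book, and take expectations. This gives
$$\alpha^2+\gamma^2-o(1)\ \le\ u\cdot\bar q\ \le\ \sqrt{\alpha^2+\gamma^2}+o(1),$$
which is impossible for large $n$ when $\alpha^2+\gamma^2>1$. ∎
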